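# A Harmonic-Mean Law for Stochastic TD Under Force Dominance and Unknown Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning with a target network converges linearly when the optimization force dominates the target force. When curvature grows with the gradient according to a profile $\ell(\cdot)$, the existing guarantee needs exact gradients and knowledge of $\ell$, and its cost is set by the value of $\ell$ at a worst-case gradient envelope. We study the stochastic problem under force dominance. The sample losses are independent and convex, both forces have bounded sample-level versions, and gradient noise is assumed bounded only at the fixed point. We show that the cost of curvature is a *harmonic mean* of $\ell$. Clipped TD attains this cost for every profile, with parameters that do not depend on the profile. In high dimension, and under a mild normalization, we prove a lower bound that matches up to logarithms for every profile and every algorithm that observes one gradient per sample. The sample complexity is therefore at most quadratic in the initial distance, up to logarithms, however fast $\ell$ grows. The sample-level assumption cannot be dropped: if strong convexity holds only for the mean objective, the envelope returns as an information-theoretic barrier.

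## 1 Introduction

TD learning (Sutton, 1988) fits a value function to targets built from its own predictions. With a target network (Mnih et al., 2015), it becomes a sequence of optimization problems,

$$\theta_{t+1}\approx\arg\min_w H(\theta_t,w),\tag{1}$$

each solved approximately by $K$ gradient steps. Asadi et al. (2023) proved convergence for every $K$ under *force dominance*: the strong-convexity constant $F_w$ in $w$ must exceed the Lipschitz constant $F_\theta$ of $\nabla_wH$ in $\theta$. Their analysis assumes bounded curvature.

The manuscript *Global Linear Convergence of Inexact TD Under Generalized Smoothness*, cited below as [GLC], allows $\|\nabla_w^2H\|_{\rm op}\le\ell(\|\nabla_wH\|)$. It obtains a linear rate with stepsize $1/(2\ell(3M/2))$. Here $M$ bounds the gradient on a ball whose radius is the initial error $R$. For its Poisson and $\cosh$ examples, this stepsize is doubly exponentially small in $R$. [GLC] lists the envelope $M$, the need to know $\ell$, and the absence of sampling noise among its limitations.

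These limitations raise one question: what does curvature growth cost a learner that has sampled gradients and does not know $\ell$? Write $m=F_w-F_\theta>0$. Let $\sigma$ bound the gradient noise at the fixed point, and let $B$ bound the sample-level forces defined in Section 4. For convex sample losses, the number of samples needed to reach error of order $\varepsilon$ is, up to logarithms,

$$\mathcal C=\frac{\sigma^2}{m^2\varepsilon^2}+\frac{B^2}{m^2}+\frac{\Lambda}{m}.\tag{2}$$

The effective curvature $\Lambda$ is the harmonic mean of $\ell$ over an interval $[0,G]$:

$$\frac1\Lambda=\frac1G\int_0^G\frac{ds}{\ell(s)},\qquad G^2=\Lambda\,R(BR+\sigma).$$

The lower bound in this statement concerns high-dimensional problems and one gradient per sample.

The upper bound rests on a geometric fact. By convexity, a very large gradient must point away from the solution, by a margin set by the low-curvature region around it. A clipped step can therefore reduce the distance to the solution even when it increases the loss. Clipping also reweights the samples, which could destroy force dominance. At the right clipping level, the first effect pays for the second on each individual sample.

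### 1.1 Contributions

Except where stated otherwise, the results assume force dominance, independent samples, and Assumptions 3.1 and 4.1–4.3.

- **Stochastic convergence without the profile.** For every $K$, clipped TD contracts linearly to a noise floor with high probability (Theorem 4.6). Given a sample budget, it can be tuned to attain (2) up to logarithms without using $\ell$.
- **A matching lower bound for each profile.** If $\ell(0)\ge2F_w$ and $B\ge2F_w$, then in high dimension every algorithm that observes one gradient per sample needs $\Omega(\mathcal C)$ samples (Theorem 5.1).
- **Saturation.** Whenever $\int_0^\infty ds/\ell(s)<\infty$, the curvature term is of order $R^2$ for large $R$. Quadratic, exponential and faster growth all have this order.
- **The boundaries of the law.** If only the mean objective is strongly convex, no finite sample size need suffice (Theorem 5.2). If proximal steps on each sample are available, the curvature term disappears (Proposition 4).

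## 2 Problem Setting

Consider a Markov reward process with discount $\gamma$ and a parameterized value function. The learner receives independent transitions $\xi=(s,r,s')$. The distribution of $s$ need not be stationary for the process.

### 2.1 Stochastic TD Learning as Two-level Optimization

Each transition defines a loss $h(\theta,w;\xi)$ in the target parameter $\theta\in\mathbb R^d$ and the online parameter $w\in\mathbb R^d$. We assume that $h$ is twice continuously differentiable in $w$ and that $\nabla_wH=\mathbb E\nabla_wh$. We also assume a fixed point $\theta^\star$ with

$$\nabla_wH(\theta^\star,\theta^\star)=0,\qquad\|\theta_0-\theta^\star\|\le R.$$

We study the inexact recursion of Asadi et al. (2023) with sampled, clipped gradients. It uses $N=TK$ samples and no projection.

---

**Algorithm 1:** Clipped TD with $K$ Inner Steps

**Input:** $\theta_0$, $T$, $K$, stepsize $\alpha$, clipping level $\tau$

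**for** $t=0,\dots,T-1$:

1. Set $w_{t,0}=\theta_t$.
2. For $k=0,\dots,K-1$, draw a fresh $\xi$, compute $g=\nabla_wh(\theta_t,w_{t,k};\xi)$, and set
$$w_{t,k+1}=w_{t,k}-\alpha\min\{1,\tau/\|g\|\}\,g.$$
3. Set $\theta_{t+1}=w_{t,K}$.

**return** $\theta_T$

---

## 3 Generalized-Smoothness Preliminaries

We need an upper curvature bound only at the target $\theta^\star$. Write $f_\xi(w)=h(\theta^\star,w;\xi)$.

**Assumption 3.1** (Curvature growth). *There is a continuous nondecreasing $\ell:[0,\infty)\to(0,\infty)$ such that, almost surely,*

$$\|\nabla^2f_\xi(w)\|_{\rm op}\le\ell\big(\|\nabla f_\xi(w)-\nabla f_\xi(\theta^\star)\|\big)\qquad\text{for }\|w-\theta^\star\|\le5R.\tag{3}$$

With exact gradients or additive noise, this is the condition of [GLC] at the target $\theta^\star$. If each sample instead satisfies $\|\nabla^2f_\xi\|_{\rm op}\le\ell_0(\|\nabla f_\xi\|)$ and $\|\nabla f_\xi(\theta^\star)\|\le\sigma$, then (3) holds with $\ell(s)=\ell_0(\sigma+s)$.

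**Definition 3.2** ($q$-function; Tyurin, 2024). *Let $q(s)=\int_0^s dv/\ell(v)$ and $q_{\max}=q(\infty)\in(0,\infty]$.*

The function $q$ is increasing and concave, with $q(0)=0$.

**Definition 3.3** (Effective curvature). *For $\mathcal E>0$, let $G$ be the unique solution of $Gq(G)=\mathcal E$. Define*

$$\Lambda(\mathcal E)=\frac{G}{q(G)}=\frac{G^2}{\mathcal E}=\frac{\mathcal E}{q(G)^2}.\tag{4}$$

**Proposition 1.** *For every $s>0$,*

$$\max\Big\{\ell(0),\frac{\mathcal E}{q_{\max}^2}\Big\}\le\Lambda(\mathcal E)\le\max\Big\{\ell(s),\frac{\mathcal E\,\ell(s)^2}{s^2}\Big\}.\tag{5}$$

*Also, $\Lambda(c\mathcal E)\le c\Lambda(\mathcal E)$ for $c\ge1$, and $\Lambda(\mathcal E)/\mathcal E\to q_{\max}^{-2}$ as $\mathcal E\to\infty$.*

The next inequality takes the place of a descent lemma. It adapts the ball-comparison argument for normalized gradient methods (Nesterov, 2004; Grimmer, 2019).

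**Lemma 3.4** (Alignment). *Suppose $f$ satisfies (3) and $\nabla^2f\succeq A\succeq0$. Let $x=w-\theta^\star$ with $\|x\|\le2R$, and let $e=\nabla f(w)-\nabla f(\theta^\star)-Ax$. Then*

$$\langle e,x\rangle\ge\tfrac12\|e\|\,q(\|e\|).\tag{6}$$

## 4 Convergence of Stochastic TD with Generalized Smoothness

*Proofs appear in Appendix A.1.*

**Assumption 4.1** (Target force). *For every $w$, the map $\theta\mapsto\nabla_wH(\theta,w)$ is $F_\theta$-Lipschitz, and each sampled map $\theta\mapsto\nabla_wh(\theta,w;\xi)$ is $B$-Lipschitz.*

**Assumption 4.2** (Optimization force). *There are symmetric matrices $A_\xi$ such that, for all $\theta$ and $w$,*

$$\nabla_w^2h(\theta,w;\xi)\succeq A_\xi,\qquad0\preceq A_\xi\preceq BI,\qquad\mathbb EA_\xi\succeq F_wI.$$

**Assumption 4.3** (Noise at the fixed point). *Almost surely, $\|\nabla_wh(\theta^\star,\theta^\star;\xi)\|\le\sigma$.*

Assumption 4.2 places no upper bound on the Hessian, and $A_\xi$ may be singular. For the ridge-regularized losses of [GLC], one can take $A_\xi=\lambda I$.

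Throughout, $0\le F_\theta<F_w$, and

$$m=F_w-F_\theta,\qquad\eta=F_\theta/F_w,\qquad\kappa=\alpha F_w.$$

The assumptions imply $m\le F_w\le\min\{B,\ell(0)\}$. All statements in this section use Assumptions 3.1 and 4.1–4.3.

### 4.1 The Clipped Stepsize

**Definition 4.4** (Clipping level). *Fix $\mathcal E\ge R(BR+\sigma)$ and write $\Lambda=\Lambda(\mathcal E)$. Algorithm 1 uses*

$$\tau=4\sqrt{\mathcal E/\alpha}.$$

By Proposition 1, overestimating $\mathcal E$ by some factor increases $\Lambda$ by at most that factor.

Consider one inner step, with errors $x=w-\theta^\star$ and $y=\theta-\theta^\star$. Let $x^+$ be the online error after the step. Split the sampled gradient as $g=u+e$, where

$$u=\nabla f_\xi(\theta^\star)+A_\xi x+\big[\nabla_wh(\theta,w;\xi)-\nabla f_\xi(w)\big].$$

The remainder $e$ is the vector in Lemma 3.4 and contains all the curvature growth. The part $u$ satisfies

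$$\|u\|\le U:=\sigma+B(\|x\|+\|y\|),\qquad2\langle\mathbb Eu,x\rangle\ge F_w\big(\|x\|^2-\eta^2\|y\|^2\big).\tag{7}$$

The second inequality follows from $\langle\mathbb Eu,x\rangle\ge F_w\|x\|^2-F_\theta\|x\|\|y\|$ and Young's inequality.

**Lemma 4.5** (One-step certificate). *Suppose $\|x\|,\|y\|\le2R$ and*

$$\alpha\le\min\Big\{\frac1{256\Lambda},\frac{R}{4(BR+\sigma)}\Big\}.$$

*Then, for almost every sample,*

$$\|x^+\|^2\le\|x\|^2-2\alpha\langle u,x\rangle+2\alpha^2\|u\|^2.\tag{8}$$

**Remark 1.** Neither $e$ nor the clipping factor appears in (8). Taking expectations therefore introduces no clipping bias.

### 4.2 The Inner Contraction

**Proposition 2** (Inner contraction with forcing). *Under the conditions of Lemma 4.5,*

$$\|x^+\|^2\le(1-\kappa)\|x\|^2+\kappa\eta^2\|y\|^2+4\alpha^2U^2-2\alpha\langle u-\mathbb Eu,x\rangle.\tag{9}$$

Without noise, we recover the contraction factor of [GLC] under a stepsize condition that has no envelope.

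**Proposition 3** (Exact gradients). *Suppose $h=H$, and take $\sigma=0$, $B=F_w$ and $A_\xi=F_wI$. If $\alpha\le1/(256\Lambda)$, then for every $K\ge1$,*

$$\|\theta_{t+1}-\theta^\star\|^2\le\big[\eta^2+(1-\eta^2)(1-\kappa)^K\big]\|\theta_t-\theta^\star\|^2.$$

### 4.3 From the Outer Recursion to High-Probability Convergence

**Theorem 4.6.** *Let $T,K\ge1$, $0<\varepsilon\le R$ and $0<\delta\le1/3$. Put $\iota=\log(TK/\delta)$ and suppose*

$$\alpha\le\min\Big\{\frac1{256\Lambda},\ \frac{m}{512\,\iota\,(B^2+\sigma^2/\varepsilon^2)}\Big\}.\tag{10}$$

*With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\le T$,*

$$\|\theta_t-\theta^\star\|^2\le2\rho^tR^2+\varepsilon^2,\qquad\rho=\frac{1+\eta^2}2+\frac{1-\eta^2}2(1-\kappa)^K.\tag{11}$$

**Remark 2** (Markov data). Suppose the transitions form a Markov chain whose $k$-step law, from every start, is within total variation $\delta/N$ of the stationary law defining $H$. If only every $k$-th transition is used, the $N$ samples are within total variation $\delta$ of independent ones. Then (11) holds with probability at least $1-2\delta$.

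## 5 A Unifying Theory of Sample Complexity Under $\ell$-Smoothness

**Setup.** A *one-gradient algorithm* chooses a query $(\theta,w)$ using its past observations and its own randomness. It then observes only $\nabla_wh(\theta,w;\xi)$ for a fresh $\xi$. After $N$ queries it returns $\hat\theta$. This model includes minibatching, momentum, Adam, and any target-update schedule. The algorithm may know $\ell$ and all the constants.

**Theorem 5.1** (Harmonic-mean law). *Consider the problems satisfying Assumptions 3.1 and 4.1–4.3 with $F_\theta<F_w$. Let $0<\varepsilon\le R/2$ and $\mathcal E=R(BR+\sigma)$, and define $\mathcal C$ by (2).*

*(a) Let $0<\delta\le1/3$ and $J=\log(2R^2/\varepsilon^2)$. Given a budget $N=TK$ with $T\ge4J/(1-\eta)$, run Algorithm 1 with*

$$\alpha=\frac{4J}{mN},\qquad\tau=4\sqrt{\mathcal E/\alpha}.$$

*If $N\ge2048\,J\log(N/\delta)\,\mathcal C$, then $\|\theta_T-\theta^\star\|^2\le2\varepsilon^2$ with probability at least $1-\delta$.*

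*(b) Suppose $\ell(0)\ge2F_w$, $B\ge2F_w$ and $N\le10^{-5}\mathcal C$. In every sufficiently large dimension, each one-gradient algorithm has a problem on which $\|\hat\theta-\theta^\star\|^2>2\varepsilon^2$ with probability at least $3/4$. If $N\le10^{-5}\Lambda/m$, the same holds with $R^2/2$ in place of $2\varepsilon^2$.*

The conditions on $\ell(0)$ and $B$ in (b) exceed by a factor of two those that every problem satisfies. The hard problems obey (3) on all of $\mathbb R^d$.

The theorem has three consequences.

1. **Knowing the profile saves at most logarithmic factors.** The parameters in (a) do not involve $\ell$, so the guarantee holds for all valid profiles at once. These include any constant Hessian bound on the ball in (3).
2. **Curvature acts as an additive delay.** Before order $\Lambda/m$ samples, no algorithm can reliably halve the squared error. The accuracy term $\sigma^2/(m\varepsilon)^2$ is not multiplied by curvature.
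3. **The target period is flexible.** Part (a) allows $K=1$. It also allows periods so long that only $O(J/(1-\eta))$ refreshes occur.

The next result explains why Assumption 4.2 is imposed on samples.

**Theorem 5.2** (Mean force dominance is insufficient). *Let $\ell(0)\ge2$, and let $M>0$ satisfy $q(M)\le R/8$. There are two one-dimensional problems, with $\theta_0=0$ and fixed points $\pm R$, such that:*

- *every sample loss is convex in $w$, and $H(\theta,\cdot)$ is $1$-strongly convex;*
- *Assumptions 3.1, 4.1 and 4.3 hold with $F_\theta=B=1/2$ and $\sigma=0$.*

*Any procedure given $N\le\ell(M)/4$ complete sample losses has error at least $R$, with probability at least $1/4$, on one of these problems.*

For $\ell(s)=L_0+L_1s$, this lower bound is $L_0e^{L_1R/8}/4$. If $q_{\max}\le R/8$, then $M$ is arbitrary and no finite sample size works for the whole class. Thus an envelope law like that of [GLC] is unavoidable when the optimization force can be concentrated in rare samples.

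The restriction to one gradient per sample also matters.

**Proposition 4** (Implicit steps). *Suppose Assumptions 4.1–4.3 hold with $F_\theta<F_w$. Replace the inner update by $w^+=w-\alpha\nabla_wh(\theta,w^+;\xi)$. Then the conclusion of Theorem 4.6 holds under the second bound in (10) alone.*

We now evaluate $\Lambda$ for the growth families considered in [GLC]. Constants hidden by $\asymp$ depend at most on $p$.

### 5.1 Regime I: Bounded Curvature

For $\ell\equiv L$, we have $\Lambda=L$.

**Insight.** In Theorem 5.1, a general profile costs as much as a globally $\Lambda$-smooth problem.

### 5.2 Regime II: Sublinear Growth

Let $\ell(s)=L_0+L_1s^p$ with $0<p<1$. Then $q(s)\asymp s/\ell(s)$, so $G^2\asymp\mathcal E\ell(G)$ and

$$\Lambda\asymp L_0+(L_1^2\mathcal E^p)^{1/(2-p)}.$$

**Insight.** The cost grows as $R^{2p/(2-p)}$. This exponent approaches two as $p\to1$.

### 5.3 Regime III: Affine Growth

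For $\ell(s)=L_0+L_1s$, put $z=L_1G/L_0$. Then $z\log(1+z)=L_1^2\mathcal E/L_0$ and $\Lambda=L_0z/\log(1+z)$. Hence

$$\Lambda\asymp L_0+\frac{L_1^2\mathcal E}{\log^2(e+L_1^2\mathcal E/L_0)}.$$

**Insight.** The gradient envelope can be exponential in $R$, while the curvature term stays just below quadratic.

### 5.4 Regime IV: Superlinear Polynomial Growth

Let $\ell(s)=L_0+L_1s^p$ with $p>1$, and define $s_0$ by $\ell(s_0)=2L_0$. Then $q_{\max}\le\frac p{p-1}s_0/L_0$, and (5) gives

$$\Lambda\asymp L_0+\mathcal EL_0^2/s_0^2.\tag{12}$$

**Insight.** The dependence on $R$ saturates beyond $p=1$. There is no further transition at $p=2$.

### 5.5 Regime V: Exponential and Faster Growth

Suppose $\ell(0)=L_0$, $\ell(s_0)=2L_0$, and $\ell(s)\ge L_0(s/s_0)^2$ for $s\ge s_0$. This includes $\ell(s)=L_0+L_1s^2e^s$. Then $q_{\max}\le2s_0/L_0$, and (12) holds with absolute constants.

**Insight.** Only two features of the profile matter: the curvature at the solution and the gradient scale at which it doubles.

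## 6 Related Work

**Target networks and force dominance.** Lee & He (2019) analyze periodic targets for linear TD. Our framework and the form of the inner contraction come from Asadi et al. (2023) and [GLC]. Van der Werf et al. (2026) study sampled bootstrapping updates as stochastic contractions, and Weissmann et al. (2026) study target schedules in tabular Q-learning. Our focus is the cost of unbounded curvature.

**Optimization under generalized smoothness.** Zhang et al. (2020) introduced affine curvature growth. Li et al. (2023) and Tyurin (2024) developed general profiles. For convex problems with affine profiles, Gorbunov et al. (2025) and, with stochastic gradients, Gaash et al. (2025) obtain bounds polynomial in the initial distance. Nesterov (2004) and Grimmer (2019) show that deterministic normalized gradient methods depend only on growth around the minimizer. We know of no earlier matching stochastic upper and lower bounds for arbitrary profiles.

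**Clipping, implicit updates and lower bounds.** Clipping at a fixed level can bias stochastic gradient descent (Koloskova et al., 2023). Clipping levels that grow with the budget, and inductive high-probability arguments, are established tools for heavy-tailed noise (Nazin et al., 2019; Gorbunov et al., 2020). Lemma 4.5 shows that such clipping also absorbs arbitrary curvature growth. Proposition 4 adapts the known stability of implicit methods (Tamar et al., 2014; Asi & Duchi, 2019). Our lower bound uses the standard device of hiding a solution by a random rotation (see Woodworth & Srebro, 2017), with random projections that turn curvature into noise.

## 7 Conclusion

Under force dominance, with bounded sample-level forces and bounded noise at the fixed point, the curvature cost of one-gradient TD is a harmonic mean of the profile. Clipping attains this cost up to logarithms without estimating curvature. When strong convexity holds only in the mean, the worst-case envelope becomes a statistical barrier.

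**Limitations and Future Work**

The bounds in Theorem 5.1 differ by two logarithmic factors, and the constants are not optimized. The tuning uses $m$, $R$, $B$ and $\sigma$. The matching lower bound requires high dimension and does not cover exact gradients or repeated queries to one sample. Unbounded noise at the fixed point and nonconvex critics are not treated.

## A Appendix

### A.1 Proofs of Lemmas, Propositions, and Theorems

**Proof of Proposition 1.** The function $s/q(s)$ is nondecreasing, and $\mathcal E/q(s)^2$ is decreasing. They meet at $s=G$, so

$$\Lambda(\mathcal E)=\min_{s>0}\max\{s/q(s),\ \mathcal E/q(s)^2\}.$$

This gives the scaling inequality. Together with $s/\ell(s)\le q(s)\le\min\{s/\ell(0),q_{\max}\}$, it gives (5). Finally, $\Lambda/\mathcal E=q(G)^{-2}$, and $G\to\infty$ as $\mathcal E\to\infty$. ∎

**Proof of Lemma 3.4.** Assume $e\ne0$. Put $z=e/\|e\|$ and $r=\min\{q(\|e\|),5R\}$. For $0\le t\le r$, let

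$$v(t)=\nabla f(\theta^\star+tz)-\nabla f(\theta^\star),\qquad V(t)=\int_0^t\ell(\|v(s)\|)\,ds.$$

By (3), $\|v\|\le V$, so $V'\le\ell(V)$ and $q(\|v(t)\|)\le q(V(t))\le t$. Concavity gives $q(t\|e\|/r)\ge(t/r)q(\|e\|)\ge t$. Therefore $\|v(t)\|\le t\|e\|/r$.

The function

$$\hat f(a)=f(\theta^\star+a)-f(\theta^\star)-\langle\nabla f(\theta^\star),a\rangle-\tfrac12a^\top Aa$$

is convex and nonnegative, with $\nabla\hat f(x)=e$. Integrating the bound on $v$ gives $\hat f(rz)\le r\|e\|/2$. By convexity,

$$\langle e,x\rangle\ge\hat f(x)+\langle e,rz\rangle-\hat f(rz)\ge r\|e\|/2.$$

In particular $r\le2\|x\|\le4R$, so $r=q(\|e\|)$. ∎

**Proof of Lemma 4.5.** We first check three inequalities:

$$\|u\|\le\tau/2,\qquad2\|u\|\|x\|\le\alpha\tau^2,\qquad q(\tau/2)\ge4\alpha\tau.\tag{13}$$

By (7), $\|u\|\le4(BR+\sigma)$. The first inequality now follows from the second stepsize bound. The second follows from $\alpha\tau^2=16\mathcal E$. For the third, $\alpha\le\mathcal E/(256G^2)$ gives $\tau\ge64G$, so

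$$q(\tau/2)\ge q(G)=\mathcal E/G\ge64\mathcal E/\tau=4\alpha\tau.$$

Let $c=\min\{1,\tau/\|g\|\}$. Expanding the square and using (6),

$$\|x^+\|^2\le\|x\|^2-2\alpha\langle u,x\rangle+2\alpha(1-c)\|u\|\|x\|-\alpha c\|e\|q(\|e\|)+\alpha^2c^2\|g\|^2.\tag{14}$$

*Unclipped step.* Here $c=1$ and $\|e\|\le3\tau/2$. Concavity and (13) give $q(\|e\|)\ge2\alpha\|e\|$. Since $\|g\|^2\le2\|u\|^2+2\|e\|^2$, (8) follows.

*Clipped step.* Here $\|e\|\ge\|g\|-\tau/2\ge\|g\|/2$, so $\|e\|\ge c\|e\|\ge\tau/2$. By (13), the last three terms of (14) are at most $\alpha^2\tau^2$, $-2\alpha^2\tau^2$ and $\alpha^2\tau^2$, respectively. Their sum is nonpositive. ∎

**Proof of Proposition 2.** Add and subtract $\mathbb Eu$ in (8), and apply (7). ∎

**Proof of Proposition 3.** Since $\Lambda\ge F_w$, both stepsize conditions of Lemma 4.5 hold. Here $u=F_wx+b$ with $\|b\|\le F_\theta\|y\|$, and

$$2\langle u,x\rangle=F_w\|x\|^2+(\|u\|^2-\|b\|^2)/F_w.$$

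As $2\alpha\le1/F_w$, (8) gives $\|x^+\|^2\le(1-\kappa)\|x\|^2+\kappa\eta^2\|y\|^2$. By induction all errors stay at most $R$. Iterating $K$ times proves the claim. ∎

**Proof of Theorem 4.6.** Since $m\le B$, $\varepsilon\le R$ and $\iota\ge1$, condition (10) implies $\alpha\le1/(256(B+\sigma/R))$. Thus the stepsize conditions of Lemma 4.5 hold, and $\kappa\le1/2$.

Index the steps by $n=tK+k$, and let $\bar n=K\lfloor n/K\rfloor$ be the latest refresh. Write $X_n$ for the squared online error. The squared target error is then $X_{\bar n}$.

*Step 1: a deterministic envelope.* Set $D_0=2R^2+\varepsilon^2$ and

$$D_{n+1}=(1-\kappa)D_n+\kappa\eta^2D_{\bar n}+\nu_n,\qquad\nu_n=\tfrac12\kappa(1-\eta^2)(D_{\bar n}+\varepsilon^2).$$

Solving this recursion gives, for $0\le k\le K$,

$$D_{tK+k}=\varepsilon^2+2R^2\rho^t\Big[\frac{1+\eta^2}2+\frac{1-\eta^2}2(1-\kappa)^k\Big].$$

Hence $D_n$ is nonincreasing, $D_n\le4R^2$, and $D_n\le2D_{n+1}$. It suffices to show $X_n\le D_n$ for all $n\le N$.

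Define $c_{n,i}=0$ for $n<i$, $c_{i,i}=1$, and $c_{n+1,i}=(1-\kappa)c_{n,i}+\kappa\eta^2c_{\bar n,i}$ for $n\ge i$. These coefficients are nonnegative. Linearity and induction on $n$ give

$$D_n=c_{n,0}D_0+\sum_{j<n}c_{n,j+1}\nu_j,\qquad c_{n,i}D_i\le D_n.\tag{15}$$

*Step 2: the noise.* Let $\mathcal G_j$ be the event that $X_i\le D_i$ for all $i\le j$. On this event $U_j\le\sigma+2B\sqrt{D_{\bar j}}$. By Cauchy–Schwarz, (10), and $\kappa(1-\eta^2)\ge\alpha m$,

$$\alpha^2U_j^2\le4\alpha^2\Big(B^2+\frac{\sigma^2}{\varepsilon^2}\Big)(D_{\bar j}+\varepsilon^2)\le\frac{\nu_j}{64\iota}.\tag{16}$$

Let $Z_j=-2\alpha\langle u_j-\mathbb E_ju_j,x_j\rangle\mathbf 1_{\mathcal G_j}$, where $\mathbb E_j$ conditions on the past. Given the past, $Z_j$ has mean zero and lies in an interval of squared length at most

$$16\alpha^2U_j^2X_j\mathbf 1_{\mathcal G_j}\le\frac{\nu_jD_{j+1}}{2\iota}.$$

By (15), $\sum_{j<n}c_{n,j+1}^2\nu_jD_{j+1}\le D_n^2$. The Azuma–Hoeffding inequality therefore gives

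$$\Pr\Big[\sum_{j<n}c_{n,j+1}Z_j>D_n/2\Big]\le e^{-\iota}=\delta/N.$$

With probability at least $1-\delta$, none of these events occurs for $1\le n\le N$.

*Step 3: induction.* Work on that event. Clearly $\mathcal G_0$ holds. If $\mathcal G_{n-1}$ holds, then (9) applies at every step $j<n$, with $4\alpha^2U_j^2\le\nu_j/2$ by (16). Unrolling and using (15),

$$X_n\le c_{n,0}R^2+\sum_{j<n}c_{n,j+1}\big(\nu_j/2+Z_j\big)\le D_n/2+D_n/2.$$

So $\mathcal G_n$ holds. ∎

**Proof of Theorem 5.1(a).** The condition on $N$ gives $\alpha\le1/(512\,m\iota\,\mathcal C)$, which implies (10). The condition on $T$ gives $\kappa K\le1$. Hence

$$1-\rho\ge\frac{1-\eta^2}2\cdot\frac{\kappa K}2\ge\frac{\alpha mK}4.$$

Thus $\rho^T\le e^{-J}=\varepsilon^2/(2R^2)$, and (11) completes the proof. ∎

For the lower bound, set $\theta_0=0$. Consider a family of problems in each large dimension $d$, indexed by $\theta^\star$ on the sphere of radius $\varrho$. Call the family *equivariant* if applying an orthogonal map to $\theta^\star$ and to the query applies the same map to the law of the answer. Below, $o(1)$ refers to $d\to\infty$ with $N$ fixed.

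**Lemma A.1** (Slow discovery). *Suppose an equivariant family has the following property. Whenever $\|\theta-\theta^\star\|,\|w-\theta^\star\|\ge\varrho/2$, the answer can be written*

$$g=z+a\theta^\star+b\zeta,\qquad z\in\operatorname{span}(\theta,w).$$

*Here $a,b$ are random scalars, and $\zeta$ is uniform on the unit sphere of $\mathbb R^d$ or of a hyperplane determined by $\theta^\star$ and the query. Suppose that, uniformly over such queries,*

$$\mathbb E\min\{1,4a^2\varrho^2/b^2\}\le\chi+o(1),$$

*with $0/0=0$. If $N\chi\le1/10$ and $d$ is large, every one-gradient algorithm has a problem on which $\|\hat\theta-\theta^\star\|^2>\varrho^2/2$ with probability at least $3/4$.*

*Proof.* Draw $\theta^\star$ uniformly and fix the algorithm's randomness. Let $W$ be the span of all queries and answers so far, so $\dim W\le3N$. Set $\Phi=\|P_W\theta^\star\|^2/\varrho^2$, where $P_W$ is orthogonal projection.

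*Step 1: conditional symmetry.* We claim that, given the history, the law of $\theta^\star$ is invariant under the orthogonal maps that fix $W$ pointwise. This holds initially and is preserved when a query is added.

When an answer $g$ arrives, equivariance makes the joint conditional law of $(\theta^\star,g)$ invariant under this compact group. Let $O$ be an independent Haar element of the group, and let $S$ be conditionally Haar on the stabilizer of $g$. Then $OS$ is also Haar and independent of $(\theta^\star,g)$. So $(O\theta^\star,Og)$ and $(OS\theta^\star,Og)$ both have the law of $(\theta^\star,g)$. They differ by $OSO^{-1}$, which is conditionally Haar on the stabilizer of $Og$. Hence the law of $\theta^\star$ given $g$ is invariant under the stabilizer of $g$, proving the claim.

Adding a vector chosen from the history to $W$ therefore raises $\Phi$ by at most $1/(d-3N)$ in expectation.

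*Step 2: one answer.* Suppose $\Phi<1/2$ after the query has been added. Both query vectors are then at least $\varrho/2$ from $\theta^\star$. Let $\omega$ be the length of the projection of $\zeta$ on $W+\operatorname{span}(\theta^\star)$. Then $\mathbb E\omega^2\le(3N+1)/(d-1)$.

The component $g'$ of $g$ orthogonal to $W$ satisfies

$$|\langle g',\theta^\star\rangle|\le\varrho(|a|\varrho+|b|\omega),\qquad\|g'\|^2\ge b^2(1-\omega^2).$$

Adding $g$ raises $\Phi$ by $\langle g',\theta^\star\rangle^2/(\varrho^2\|g'\|^2)$, which is at most one. Considering $\omega^2\le1/2$ and $\omega^2>1/2$ separately bounds this increase by

$$\min\{1,4a^2\varrho^2/b^2\}+4\omega^2.$$

*Step 3: conclusion.* Finally, add $\hat\theta$ to $W$. Summing the increments gives $\mathbb E\min\{\Phi,1/2\}\le N\chi+o(1)\le1/8$. Thus $\Phi<1/2$ with probability at least $3/4$, and on that event $\|\hat\theta-\theta^\star\|^2>\varrho^2/2$. Averaging over the algorithm's randomness and then selecting $\theta^\star$ proves the lemma. ∎

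**Lemma A.2** (Steep radial losses). *For $L>0$, let $\psi(0)=0$ and $\psi'=\frac12\min\{\ell(\psi),L\}$, and put $\Psi(t)=\int_0^t\psi$. Then $z\mapsto\Psi(\|z\|)$ is convex and $C^2$, with Hessian norm at most $\frac12\ell(\psi(\|z\|))$.*

*Proof.* The function $\psi$ is the inverse of $s\mapsto\int_0^s2\,dv/\min\{\ell(v),L\}$. It is therefore defined on $[0,\infty)$, and $\psi'$ is continuous and nondecreasing. At radius $t>0$ the Hessian eigenvalues are $\psi'(t)$ and $\psi(t)/t\le\psi'(t)$. Both tend to $\psi'(0)$ as $t\to0$. ∎

**Proof of Theorem 5.1(b).** We give one equivariant family for each term of $\mathcal C$, specifying the losses through their gradients in $w$. As before, $x=w-\theta^\star$ and $y=\theta-\theta^\star$.

*Step 1: the first two terms.* With $\zeta$ uniform on the unit sphere, let

$$g=F_ww-F_\theta\theta-m\theta^\star+b(\theta)\zeta.$$

For $b\equiv\sigma$ and $\varrho=2\varepsilon$, Lemma A.1 applies with $\chi=16m^2\varepsilon^2/\sigma^2$. For $b(\theta)=\frac B2\|y\|$ and $\varrho=R$, it applies with $\chi=64m^2/B^2$. Both families satisfy the assumptions with $A_\xi=F_wI$, because $F_\theta+B/2\le B$.

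*Step 2: the curvature family.* Let $\varrho=R$, and put

$$q_\star=q(G),\qquad p=\frac{mR^2}{\mathcal E}=\frac m{B+\sigma/R}\le\frac12,\qquad c=\min\{B,\ell(0)/2\}\ge F_w.$$

Take $\psi$ from Lemma A.2 with $L=\Lambda$. Since

$$\int_0^G\frac{2\,dv}{\min\{\ell(v),\Lambda\}}\le2q_\star+\frac{2G}\Lambda=4q_\star,$$

we have $\psi(4q_\star)\ge G$.

If $q_\star\le R/20$, let $\Pi$ be a fresh uniformly random orthogonal projection of rank $\lceil81\,d\,q_\star^2/R^2\rceil$. Otherwise let $\Pi=0$. The sampled gradient is

$$g=\begin{cases}\dfrac{(F_w-pc)\,w-(F_\theta+p(B-c))\,\theta}{1-p}&\text{with probability }1-p,\\[2ex]cx+(B-c)y-\dfrac\sigma R\theta^\star+\nabla_w\Psi(\|\Pi x\|)&\text{with probability }p.\end{cases}$$

*Step 3: the assumptions.* Note that $pB\le m$. Both scalar coefficients in the first case therefore have magnitude at most $F_w$. Take $A_\xi=\frac{F_w-pc}{1-p}I\succeq0$ in the first case and $A_\xi=cI$ in the second. Then $\mathbb EA_\xi=F_wI$, and the mean coefficient of $\theta$ is $-F_\theta$. This verifies Assumptions 4.1 and 4.2.

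At $\theta=w=\theta^\star$, the two gradients are

$$\frac{p\sigma}{(1-p)R}\theta^\star\qquad\text{and}\qquad-\frac\sigma R\theta^\star.$$

They have mean zero and norms at most $\sigma$.

The first case has Hessian norm at most $F_w\le\ell(0)$. In the second, the centered gradient is $v=cx+\nabla_w\Psi(\|\Pi x\|)$. Its two summands have nonnegative inner product, so $\|v\|\ge\psi(\|\Pi x\|)$. By Lemma A.2, the Hessian norm is at most $c+\frac12\ell(\|v\|)\le\ell(\|v\|)$. Thus (3) holds everywhere.

*Step 4: information per sample.* The first case has $a=b=0$ in Lemma A.1. If $q_\star>R/20$, we may therefore take $\chi=p\le400\,pq_\star^2/R^2$.

Otherwise, suppose $\|x\|\ge R/2$ and put $\beta=\|\Pi x\|^2/\|x\|^2$. By rotational symmetry,

$$\frac{\Pi x}{\|\Pi x\|}=\sqrt\beta\,\frac x{\|x\|}+\sqrt{1-\beta}\,\zeta,$$

with $\zeta$ uniform on the unit sphere of $x^\perp$. The variable $\beta$ has a beta law that does not depend on $x$, and it converges in probability to $81q_\star^2/R^2$. So with probability $1-o(1)$,

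$$8q_\star/R\le\sqrt\beta\le10q_\star/R\le1/2.$$

On this event $\|\Pi x\|\ge4q_\star$, and hence $\bar\psi:=\psi(\|\Pi x\|)\ge G$. The coefficients in the second case are

$$|a|=\frac{\mathcal E}{R^2}+\frac{\bar\psi\sqrt\beta}{\|x\|},\qquad b=\bar\psi\sqrt{1-\beta}.$$

Using $\mathcal E=Gq_\star$,

$$\frac{4a^2R^2}{b^2}\le\frac{4(q_\star/R+2\sqrt\beta)^2}{1-\beta}\le2400\,\frac{q_\star^2}{R^2}.$$

For either choice of $\Pi$, Lemma A.1 thus applies with

$$\chi=2400\,pq_\star^2/R^2=2400\,m/\Lambda.$$

If $N\le10^{-5}\Lambda/m$, this family gives squared error above $R^2/2$. In general, one term of $\mathcal C$ is at least $\mathcal C/3$. Its family has $N\chi\le7200\cdot10^{-5}<1/10$ and $\varrho^2/2\ge2\varepsilon^2$. ∎

**Proof of Theorem 5.2.** Define

$$a(w)=\int_0^w\min\big\{1,(2|z|/R-1/2)_+\big\}\,dz.$$

Then $0\le a'\le1$, with $a'(w)=1$ for $|w|\ge3R/4$, and $a(\pm R)=\pm R/2$.

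Put $p=2/\ell(M)$ and take $\psi$ from Lemma A.2 with $L=\ell(M)$. It reaches $M$ at time $2q(M)\le R/4$. Hence $\psi'(t)=1/p$ for $t\ge R/4$.

For $\theta^\star\in\{R,-R\}$, let $\xi$ be Bernoulli with mean $p$, and set

$$g=a(w)-\theta/2+\xi\,\psi(|x|)\operatorname{sign}(x).$$

Every sampled gradient is nondecreasing in $w$ and vanishes at $\theta=w=\theta^\star$. Condition (3) holds as in Step 3 above, because $a'\le\ell(0)/2$.

The mean curvature is $a'(w)+p\psi'(|x|)$. Its first term equals one when $|x|\le R/4$, and its second equals one otherwise. So $H(\theta,\cdot)$ is $1$-strongly convex.

With probability at least $1-Np\ge1/2$, every sample has $\xi=0$. The observed losses are then identical in the two problems. Any output is at least $R$ from one of the two fixed points, which proves the claim. ∎

**Proof of Proposition 4.** Redefine $u=\nabla_wh(\theta,\theta^\star;\xi)+A_\xi x$. This vector also satisfies (7). Put $\Delta=x^+-x$. By Assumption 4.2,

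$$\langle\nabla_wh(\theta,w^+;\xi),x^+\rangle\ge\langle u+A_\xi\Delta,x+\Delta\rangle\ge\langle u,x\rangle+\langle u+A_\xi x,\Delta\rangle.$$

Substitute this into $\|x^+\|^2=\|x\|^2-\|\Delta\|^2+2\langle\Delta,x^+\rangle$ and complete the square:

$$\|x^+\|^2\le\|x\|^2-2\alpha\langle u,x\rangle+\alpha^2\|u+A_\xi x\|^2.$$

Since $\|u+A_\xi x\|\le2U$, inequality (9) holds. Steps 1–3 in the proof of Theorem 4.6 now apply unchanged. ∎

### A.2 Examples and explicit profiles

Let the current and next features satisfy $\|\phi\|,\|\phi'\|\le1$, and let $|r|\le r_{\max}$. For any convex $C^2$ function $\varphi$, consider

$$h(\theta,w;\xi)=\varphi(\phi^\top w)-(r+\gamma\phi'^\top\theta)\,\phi^\top w+\tfrac\lambda2\|w\|^2.$$

Take $A_\xi=\lambda I$, $F_w=\lambda$, $F_\theta=\gamma\|\mathbb E\phi\phi'^\top\|_{\rm op}$ and $B=\max\{\lambda,1\}$. Suppose $F_\theta<\lambda$. Assumption 4.3 holds with

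$$\sigma=\max_{|a|\le\|\theta^\star\|}|\varphi'(a)|+r_{\max}+(1+\lambda)\|\theta^\star\|.$$

**Example 1: Arbitrary convex losses.** The centered gradient is

$$v=\big(\varphi'(\phi^\top w)-\varphi'(\phi^\top\theta^\star)\big)\phi+\lambda x.$$

Its two summands have nonnegative inner product, so $\|v\|$ is at least the norm of each. In particular $\|x\|\le\|v\|/\lambda$, and (3) holds with

$$\ell(s)=\lambda+\max\{\varphi''(a):|a|\le\|\theta^\star\|+s/\lambda\}.$$

This profile and $\sigma$ depend on the solution but not on the initialization. By (5), the bound in Theorem 5.1(a) is at most quadratic in $R$, up to logarithms, for every such $\varphi$.

**Example 2: Poisson and $\cosh$ losses.** The choices $\varphi(a)=e^a$ and $\varphi(a)=2c\cosh a$ from [GLC] satisfy $|\varphi'''|\le\varphi''$. Integrating gives $|\varphi''(a)-\varphi''(a')|\le|\varphi'(a)-\varphi'(a')|$. They therefore admit the affine profile

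$$\ell(s)=\lambda+\max_{|a|\le\|\theta^\star\|}\varphi''(a)+s,$$

so Regime III applies.

**Comparison with an unclipped constant stepsize.** Take one state, $\phi=\phi'=1$, $r=0$, $\varphi=2\cosh$, $\lambda>\gamma$, $K=1$ and $R\ge1$. The update is

$$w^+=w-\alpha F(w),\qquad F(w)=2\sinh w+(\lambda-\gamma)w.$$

The ratio $F(w)/w$ increases with $|w|$. If $\alpha F(R)\ge2R$, the iterates started at $R$ never decrease in magnitude. A stepsize that converges from every point of $[-R,R]$ must therefore satisfy $\alpha<R/\sinh R$. Started at $1$, the same iteration then needs at least $\sinh R/(2RF(1))$ steps to reach $1/2$. On this example, clipping replaces an exponential dependence on $R$ with a polynomial one.
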